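\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ind}{\mathds{1}}

\title{Heat-bath updates with auxiliary spins simulate every positive stochastic matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dyer, Greenhill and Ullrich showed that an average of heat-bath updates has no negative eigenvalues. We show that, once auxiliary spins are allowed, a product of such updates can be almost arbitrary. Every finite stochastic matrix with positive entries is simulated exactly, from every initial state, by a finite sequence of single-site heat-bath updates for a spin system with soft pairwise interactions and binary auxiliary spins. It follows that a reversible product of updates for an Ising model, with external fields and couplings of both signs, can have an eigenvalue arbitrarily close to $-1$. It also follows that every positive distribution on $\{0,1\}^n$ is a marginal of such a model which is sampled exactly by finitely many updates. The simulation is not efficient: for almost all matrices on $\{0,1\}^n$, an Ising model needs at least $2^n$ spins.
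\end{abstract}

\section{Definitions and the main result}\label{s:result}

Let $V$ be a nonempty finite set of \emph{sites}. Give each site $v$ a finite set $S_v$ of at least two spins, and put $\Omega=\prod_{v\in V}S_v$. A \emph{spin system} on $V$ is a probability distribution $\mu:\Omega\to(0,1]$, so all constraints are soft. A matrix is \emph{positive} if all its entries are positive. Distributions are row vectors, and $\one$ is the column vector of ones.

For $B\subseteq V$, the \emph{$B$-fibre} $\Omega_{x,B}$ of a state $x$ consists of the states which agree with $x$ outside $B$. The \emph{heat-bath update} of the block $B$ has transition matrix
\[
P^\mu_B(x,x')=\frac{\mu(x')}{\mu(\Omega_{x,B})}\,\ind(x'\in\Omega_{x,B}).
\]
A \emph{schedule} is a finite sequence $w=(v_1,\ldots,v_m)$ of sites, with repetitions allowed. Its transition matrix is $P^\mu_w=P^\mu_{\{v_1\}}\cdots P^\mu_{\{v_m\}}$.

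Dyer, Greenhill and Ullrich~\cite[Lemma 1.2]{DGU} proved that a convex combination of heat-bath updates has only nonnegative eigenvalues. They observed that this property survives when auxiliary variables are summed out~\cite[Lemma 3.1]{DGU}. They also showed that a reversible chain which converges in finitely many steps does so in one step~\cite[Lemma 4.8]{DGU}. We ask how much structure remains when the updates are applied in a prescribed order, and we answer this by determining exactly which chains arise after auxiliary spins are summed out.

An \emph{extension} of $\mu$ is a spin system $\pi$ on a set of sites $V\cup U$, with spin set $\{0,1\}$ at each new site, whose marginal on $V$ is $\mu$. We write its states as $(x,y)$, where $x\in\Omega$ and $y\in\{0,1\}^U$.

\begin{definition}\label{d:simulate}
Let $\pi$ be an extension of $\mu$ and let $K$ be a stochastic matrix on $\Omega$. The \emph{lift} of $K$ to $\pi$ is the matrix
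\[
K^{\uparrow\pi}\bigl((x,y),(x',y')\bigr)=K(x,x')\,\pi(y'\mid x').
\]
A schedule $w$ of sites in $V\cup U$ \emph{simulates} $K$ in $\pi$ if $P^\pi_w=K^{\uparrow\pi}$. \hfill$\diamond$
\end{definition}

Thus, whatever the initial values of the auxiliary spins, the schedule moves the original spins by exactly one step of $K$ and leaves the auxiliary spins in conditional equilibrium.

As in~\cite[Section 3]{DGU}, let $R(x,(x',y'))=\ind(x=x')\,\pi(y'\mid x')$, with adjoint $R^*((x,y),x')=\ind(x=x')$. Then
\begin{equation}\label{lift}
K^{\uparrow\pi}=R^*KR\qquad\text{and}\qquad RR^*=I.
\end{equation}
Hence lifting is injective and respects products. Also, if $\nu$ extends $\mu$ and $\pi$ extends $\nu$, then $(K^{\uparrow\nu})^{\uparrow\pi}=K^{\uparrow\pi}$.

Our extensions have a special form. Call a spin system \emph{bipartite} if its sites can be split into two classes $C$ and $H$, with states $\xi\in\prod_{v\in C}S_v$ and $h\in\{0,1\}^H$, so that
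\begin{equation}\label{bipartite}
\pi(\xi,h)\ \propto\ \exp\Bigl(\sum_{i\in H}h_i\bigl(b_i-\beta\,d(\xi,z_i)\bigr)\Bigr).
\end{equation}
Here $\beta>0$, each $b_i$ is real, each $z_i$ is a fixed configuration on $C$, and $d$ is Hamming distance. All interactions in (\ref{bipartite}) are pairwise.

By an \emph{Ising model} we mean a system with binary spins, arbitrary real pairwise couplings and arbitrary real external fields. If all spins in (\ref{bipartite}) are binary and are renamed $\pm1$, we obtain an Ising model on a complete bipartite graph in which every coupling is $\pm\beta/4$.

\begin{theorem}\label{main}
Let $\mu$ be a spin system on $V$ and let $K$ be a stochastic matrix on $\Omega$. The following are equivalent.
\begin{itemize}
\item[\emph{(i)}] $K$ is positive and $\mu K=\mu$.
\item[\emph{(ii)}] In some extension of $\mu$, the matrix $K$ is simulated by a schedule which includes every site of $V$.
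\item[\emph{(iii)}] In some bipartite extension of $\mu$, the matrix $K$ is simulated by a schedule which includes every site.
\end{itemize}
Moreover, any finite collection of matrices satisfying \emph{(i)} can be simulated in a single bipartite extension.
\end{theorem}

The matrix $K$ need not be reversible or local. For example, it may be the Swendsen--Wang matrix at any positive temperature. The theorem is an existence statement: the extension may be very large, and we give no bound on $\beta$ or on the length of the schedule.

We give two applications in Section~\ref{s:applications}. The proof occupies Sections~\ref{s:transfer} and~\ref{s:characterisation}, and Section~\ref{ss:limits} shows that three natural strengthenings are false.

\subsection{Comparison with earlier results}

Heat-bath updates are orthogonal projections in $L^2(\mu)$. Products of arbitrary orthogonal projections were characterised by Kuo and Wu~\cite{KW} and Oikhberg~\cite{O}. In finite dimension they include every singular strict contraction. Theorem~\ref{main} is an analogue for much more restricted factors. They must be stochastic, must change one spin at a time, and must all come from one pairwise Gibbs distribution.

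Approximate results in this direction are known. On an atomless probability space, finitely many conditional expectations can carry a bounded random variable close to any other with the same law~\cite{CG}; see also~\cite{K}. Czartowski, de Oliveira Junior and Korzekwa~\cite{COK} approximate swaps by thermalising two states at a time, with the help of a large memory. Lemma~\ref{rotation} below uses this known device. These works may choose freely which states to average, and their approximations improve as the construction grows. The main new step here is Theorem~\ref{transfer}, which obtains exact equality from single-site updates with soft constraints.

It is also known that hidden binary spins of the kind in (\ref{bipartite}) can represent arbitrary positive distributions~\cite{LB,Y}. In that literature such systems are called restricted Boltzmann machines. We borrow this idea in Lemma~\ref{correctors}.

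For two sites, a systematic scan has nonnegative spectrum~\cite{RR}. For more sites the order of the scan can greatly affect the mixing time~\cite{HDMR,RobR}. Exact convergence of repeated averaging over freely chosen sets of states is studied in~\cite{LLAS}.

\section{Two applications}\label{s:applications}

\subsection{Application: the eigenvalues of a schedule}

The \emph{nonzero spectrum} of a matrix is the multiset of its nonzero eigenvalues.

\begin{corollary}\label{spectra}
Let $\pi$ range over Ising models and let $w$ range over schedules which include every site.
\begin{itemize}
\item[\emph{(a)}] The nonzero spectra of the matrices $P^\pi_w$ are precisely the nonzero spectra of positive stochastic matrices. In particular, every complex $\lambda$ with $|\lambda|<1$ is an eigenvalue of some $P^\pi_w$.
\item[\emph{(b)}] For every $\lambda\in(-1,0)$, some $P^\pi_w$ is reversible with respect to $\pi$ and has nonzero spectrum $\{1,\lambda\}$.
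\end{itemize}
\end{corollary}

\begin{proof}
Each $P^\pi_w$ is itself positive and stochastic. Conversely, let $K_0$ be a positive stochastic matrix, and choose $n\geq1$ and a surjection $\varphi$ from $\{0,1\}^n$ to its index set. The matrix
\[
K(x,x')=\frac{K_0(\varphi(x),\varphi(x'))}{|\varphi^{-1}(\varphi(x'))|}
\]
is positive and stochastic. Apply Theorem~\ref{main} to $K$ and its stationary distribution. Each of the passages from $K_0$ to $K$ and from $K$ to $K^{\uparrow\pi}$ has the form $M\mapsto XMY$ with $YX=I$. Hence both preserve the nonzero spectrum.

If $|\lambda|<1$ then, for large $N$, we can write $\lambda$ as a convex combination of all the $N$th roots of unity with positive coefficients. So $\lambda$ is an eigenvalue of a positive stochastic circulant matrix. This proves (a) for $\lambda\neq0$, and every $P^\pi_w$ is singular.

For (b), take one binary site and
\begin{equation}\label{two}
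K=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix}.
\end{equation}
The lift is reversible because $\mu(x)K(x,x')\,\pi(y\mid x)\,\pi(y'\mid x')$ is symmetric in the two states.
\end{proof}

In (b) the second-largest eigenvalue is $0$, yet the mixing time tends to infinity as $\lambda\to-1$. So the conclusion of~\cite{DGU} that the smallest eigenvalue may be ignored does not extend to schedules, even reversible ones.

\subsection{Application: exact sampling in finitely many updates}

\begin{corollary}\label{finite}
Let $\mu$ be a positive distribution on $\{0,1\}^n$ and let $1\leq m\leq 2^n-1$. There is an Ising model $\pi$ with marginal $\mu$, and a schedule $w$, such that
\[
(P^\pi_w)^m=\one\pi\qquad\text{and}\qquad(P^\pi_w)^{m-1}\neq\one\pi.
\]
When $m=1$ and $n\geq2$, at most $6\cdot4^n$ auxiliary spins are needed.
\end{corollary}

\begin{proof}
The matrices $Z$ with $Z\one=0$ and $\mu Z=0$ correspond to the linear maps on the $(2^n-1)$-dimensional space of functions with mean zero. Choose one which is nilpotent of index $m$, taking $Z=0$ if $m=1$. For small $\delta>0$ the matrix $K=\one\mu+\delta Z$ satisfies Theorem~\ref{main}(i), and $K^j=\one\mu+\delta^jZ^j$ for $j\geq1$. The lift of $\one\mu$ is $\one\pi$, so the first claim follows from (\ref{lift}). The last claim is the case $\mathcal B=\{V\}$ of Theorem~\ref{transfer} below.
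\end{proof}

For $m=1$, a fixed list of single-site updates produces an exact sample from every initial state, with no random stopping rule.

For $m\geq2$ we obtain positive matrices which converge in finitely many steps and are not idempotent. Such matrices were known outside the heat-bath setting~\cite{L}. They show that reversibility is also needed for the first assertion of~\cite[Lemma 4.8]{DGU}, that the diagonal blocks have rank one. The reversible case of that lemma is unaffected.

\section{A transfer result for block updates}\label{s:transfer}

In this section we replace block updates by single-site updates, with no error.

\begin{theorem}\label{transfer}
Let $\mu$ be a spin system on $V$, and let $\mathcal B$ be a nonempty family of subsets of $V$, each with at least two sites. Then $\mu$ has a bipartite extension, with $C=V$, in which $P^\mu_B$ is simulated by a schedule for every $B\in\mathcal B$. If $\mathcal B=\{V\}$ then we may take $|H|\leq6|\Omega|^2$.
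\end{theorem}

Sweeping through $B$ many times approximates $P^\mu_B$, but in general leaves a small dependence on the initial state. We will add spins which carry a second small dependence on the initial state. This second term can be given any direction, and we will choose it to cancel the first.

For $B\in\mathcal B$, let $\mathcal Z_B$ be the space of real matrices $Z$ on $\Omega$ which are block diagonal with respect to the $B$-fibres and satisfy $Z\one=0$ and $\mu Z=0$. Let $\mathcal Z=\bigoplus_{B\in\mathcal B}\mathcal Z_B$. The norm of a matrix, or of a tuple of matrices, is the largest absolute value of an entry. Let $\mathcal U$ be the closed unit ball of $\mathcal Z$.

Given $B\in\mathcal B$ and $z\in\Omega$, let $F$ be the $B$-fibre of $z$ and let $p$ be $\mu$ conditioned on $F$. For $x,x'\in F$ put
\[
a_z(x)=\ind(x=z)-p(z),\qquad A^B_z(x,x')=\frac{a_z(x)\,a_z(x')\,p(x')}{p(z)},
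\]
and let all other entries of $A^B_z$ be zero. Then $A^B_z\in\mathcal Z_B$. Each of these matrices is positive semidefinite in $L^2(\mu)$, but positive combinations of their triple products fill the whole space.

\begin{lemma}\label{span}
There are blocks $B_j\in\mathcal B$ and states $z_{j,1},z_{j,2},z_{j,3}\in\Omega$, for $j=1,\ldots,n$, and a continuous map $\theta:\mathcal U\to(0,\infty)^n$, such that
\begin{equation}\label{theta}
Z_B=\sum_{j:\,B_j=B}\theta_j(Z)\,A^B_{z_{j,1}}A^B_{z_{j,2}}A^B_{z_{j,3}}
\end{equation}
for all $Z\in\mathcal U$ and $B\in\mathcal B$. Furthermore, $n\leq2|\mathcal B|\,|\Omega|(|\Omega|-1)$.
\end{lemma}

\begin{proof}
Fix $B$ and a $B$-fibre $F$, with conditional distribution $p$. Note that $|F|\geq4$. For $z,z''\in F$, let $E_{z,z''}$ have entries $a_z(x)a_{z''}(x')p(x')$ on $F\times F$, and zero elsewhere. The functions $a_z$ span the functions on $F$ with mean zero. Hence the matrices $E_{z,z''}$ span the part of $\mathcal Z_B$ supported on $F\times F$. Those with $z\neq z''$ suffice, because $\sum_{z''\in F}E_{z,z''}=0$.

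With inner products taken in $L^2(p)$, for $z,z',z''\in F$ we have
\[
A^B_zA^B_{z'}A^B_{z''}=\frac{\langle a_z,a_{z'}\rangle\,\langle a_{z'},a_{z''}\rangle}{p(z)\,p(z')\,p(z'')}\,E_{z,z''}.
\]
Now $\langle a_z,a_z\rangle>0$, while $\langle a_z,a_{z'}\rangle=-p(z)p(z')<0$ for $z\neq z'$. Suppose that $z\neq z''$. The choice $z'=z$ gives a negative multiple of $E_{z,z''}$, and any $z'\notin\{z,z''\}$ gives a positive multiple.

List one triple of each kind for every $B$, every $B$-fibre and every ordered pair of distinct states in that fibre. The $n$ resulting products, regarded as elements of $\mathcal Z$, span $\mathcal Z$. So (\ref{theta}) has a real solution which is linear in $Z$. The products also satisfy a linear relation in which all coefficients are positive, since they come in opposite pairs. Adding a large multiple of this relation makes the solution positive on $\mathcal U$.
\end{proof}

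Next we describe a process in which these triple products give the leading dependence on the initial state. It has hard constraints, which we remove later.

For each pair $i=(j,k)$ with $1\leq j\leq n$ and $1\leq k\leq3$, introduce a spin $h_i\in\{0,1\}$, called a \emph{trap}. It has \emph{location} $z_i=z_{j,k}$ and a \emph{strength} $t_i\in[0,1)$. Put
\begin{equation}\label{hard}
\ell_i(1\mid x)=t_i\,\ind(x=z_i),\qquad\ell_i(0\mid x)=1-\ell_i(1\mid x).
\end{equation}
To \emph{refresh} trap $i$ at the current state $x$ is to draw $h_i$ from $\ell_i(\cdot\mid x)$. We give each trap an interval of integers:
\[
I_{j,1}=[-n-2,\,-j-1],\qquad I_{j,2}=[-j,\,j],\qquad I_{j,3}=[j+1,\,n+2].
\]
The \emph{trap process} for $B\in\mathcal B$ has rounds $\tau=-n-2,\ldots,n+2$. Round $\tau$ consists of two steps.
\begin{itemize}
\item[(I)] Refresh all traps independently, except for those $(j,k)$ such that $B_j=B$ and both $\tau-1$ and $\tau$ lie in $I_{j,k}$.
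\item[(II)] Choose the new state $x'$ in the $B$-fibre of the current state, with probability proportional to $\mu(x')\prod_i\ell_i(h_i\mid x')$.
\end{itemize}
All traps are refreshed in the first round. From then on, any trap with $h_i=1$ is located at the current state, and step (II) leaves the state unchanged while such a trap exists. In particular, (II) is well defined. Let $Q_B$ be the transition matrix on $\Omega$ from the initial state to the final state.

\begin{lemma}\label{expansion}
As $t_{\max}=\max_it_i\to0$,
\[
Q_B=P^\mu_B+\sum t_{g,1}\,t_{j,2}\,t_{l,3}\,A^B_{z_{g,1}}A^B_{z_{j,2}}A^B_{z_{l,3}}+O(t_{\max}^4),
\]
where the sum is over all $g,j,l$ with $g\leq j$, $l\leq j$ and $B_g=B_j=B_l=B$.
\end{lemma}

\begin{proof}
The process stays in one $B$-fibre $F$, so we restrict all matrices to $F$. Let $p$ be $\mu$ conditioned on $F$, and write $\Pi=\one p$ for the restriction of $P^\mu_B$.

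Call each occasion on which a trap is refreshed a \emph{draw}. The \emph{lifetime} of a draw is the set of rounds in which its value is used. Each trap $(j,k)$ with $B_j=B$ has one draw with lifetime $I_{j,k}$, and all other lifetimes are single rounds.

We temporarily give every draw $D$ its own strength $t_D$, used both when it is drawn and in step (II) throughout its lifetime. Let $Q$ be the resulting matrix. In step (II) the state either stays fixed, or is drawn with weights $p(x')\prod_D(1-t_D\ind(x'=z_D))$, where the product is over the living draws and $z_D$ is the location of $D$. So the entries of $Q$ are rational functions of the $t_D$ whose denominators do not vanish at the origin. We compute their Taylor series.

Suppose that the state has law $p$ and that, given the state, the living draws are independent with laws (\ref{hard}). Steps (I) and (II) both preserve this property. Now suppose that all draws alive in some round have strength zero. Then the property holds after that round, whatever the initial state, and so $Q=\Pi$.

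It follows that a monomial can occur in $Q-\Pi$ only if the lifetimes of its variables cover all the rounds. Indeed, if they do not, then setting all other variables to zero makes $Q-\Pi$ vanish identically.

We find all covers by at most three lifetimes. No lifetime contains two of the rounds $-n-2$, $0$, $n+2$. So such a cover has exactly three members, one through each of these rounds. Only the first can contain $-n-1$, so it is some $I_{g,1}$. Similarly the last is some $I_{l,3}$. Neither of these contains $-1$, so the middle one is some $I_{j,2}$. These three intervals cover all rounds precisely when $g\leq j$ and $l\leq j$.

To find the coefficient of the corresponding monomial, call the three draws $D_1,D_2,D_3$ and set all other strengths to zero. Among these three,
\begin{itemize}
\item only $D_1$ is alive in round $-j-1$, which produces the state used to draw $D_2$;
\item only $D_2$ is alive in round $l$, which produces the state used to draw $D_3$;
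\item only $D_3$ is alive in the last round.
\end{itemize}
Since $D_1$ is drawn at the initial state, $Q=M_{D_1}M_{D_2}M_{D_3}$. Here $M_D$ is the matrix which makes the draw $D$ and then resamples the state given this draw alone.

If $D$ has strength $t$ and location $z\in F$, then
\[
M_D(x,x')=t\,\ind(x=x'=z)+\frac{(1-t\ind(x=z))\,(1-t\ind(x'=z))\,p(x')}{1-t\,p(z)},
\]
which rearranges to
\[
M_D=\Pi+\frac{t}{1-t\,p(z)}\,A^B_z.
\]
If $z\notin F$ then $M_D=\Pi$, and $A^B_z$ vanishes on $F$. Since $\Pi A^B_z=A^B_z\Pi=0$, the coefficient of $t_{D_1}t_{D_2}t_{D_3}$ is $A^B_{z_{g,1}}A^B_{z_{j,2}}A^B_{z_{l,3}}$. The lemma follows on giving each draw the strength of its trap.
\end{proof}

When the traps are realised by interactions of the form (\ref{bipartite}), they change the marginal distribution on $\Omega$. We undo this with one further spin for each state, following the idea of~\cite{LB,Y}. We need the parameters to vary continuously, so we include a proof.

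\begin{lemma}\label{correctors}
Let $L\geq2$. For all sufficiently large $\beta$ there is a continuous map $f\mapsto(b_z)_{z\in\Omega}$ from $[2,L]^\Omega$ to $\mathbb R^\Omega$ such that
\[
\sum_{z\in\Omega}\ln\bigl(1+e^{b_z-\beta d(x,z)}\bigr)=f(x)\qquad\text{for all }x\in\Omega.
\]
\end{lemma}

\begin{proof}
In the variables $\gamma_z=\ln(1+e^{b_z})$ the equations read $\gamma=f-\Psi(\gamma)$, where
\[
\Psi(\gamma)(x)=\sum_{z\neq x}\ln\bigl(1+(e^{\gamma_z}-1)\,e^{-\beta d(x,z)}\bigr).
\]
On $[1,L]^\Omega$, both $\Psi$ and its derivatives tend uniformly to zero as $\beta\to\infty$. So for large $\beta$, all coordinates of $\Psi$ lie in $[0,1]$, and $\Psi$ has Lipschitz constant at most $\frac12$ in the maximum norm. Then $\gamma\mapsto f-\Psi(\gamma)$ is a contraction of $[1,L]^\Omega$ into itself. Its fixed point is a $2$-Lipschitz function of $f$, and we take $b_z=\ln(e^{\gamma_z}-1)$.
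\end{proof}

\begin{proof}[Proof of Theorem~\ref{transfer}]
We construct a bipartite extension $\pi_Z$ depending continuously on $Z\in\mathcal U$, and schedules $w_B$ which do not depend on $Z$. Four constants $\Lambda,\varepsilon,\beta,r$ are fixed in this order, and $Z$ is chosen last.

\medskip\noindent\emph{Choice of the strengths.}
Put
\[
t_{j,1}=t_{j,3}=\varepsilon\Lambda^j,\qquad t_{j,2}=\varepsilon\Lambda^{-2j}\,\theta_j(Z).
\]
The coefficient of the term $(g,j,l)$ in Lemma~\ref{expansion} is then $\varepsilon^3\Lambda^{g+l-2j}\theta_j(Z)$. By (\ref{theta}), the terms with $g=l=j$ sum to $\varepsilon^3Z_B$. Every other term has $g+l<2j$. Since $\theta$ is bounded, we can fix $\Lambda$ so large that the other terms have total norm at most $\varepsilon^3/4$. Next fix $\varepsilon>0$ so small that all strengths are at most $\frac12$, and the remainder in Lemma~\ref{expansion} has norm at most $\varepsilon^3/4$. Then
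\begin{equation}\label{err1}
\|Q_B-P^\mu_B-\varepsilon^3Z_B\|\leq\varepsilon^3/2\qquad\text{for all }Z\in\mathcal U,\ B\in\mathcal B.
\end{equation}
By compactness, all strengths are at least some $t_*>0$ which does not depend on $Z$.

\medskip\noindent\emph{Softening the traps.}
For each trap put $b_i=\ln(t_i/(1-t_i))\leq0$. Let $Q'_B$ be the matrix of the trap process when (\ref{hard}) is replaced by
\begin{equation}\label{soft}
\ell'_i(1\mid x)=\frac{e^{b_i-\beta d(x,z_i)}}{1+e^{b_i-\beta d(x,z_i)}},\qquad\ell'_i(0\mid x)=1-\ell'_i(1\mid x).
\end{equation}
As $\beta\to\infty$ we have $\ell'_i\to\ell_i$, uniformly in $Z$. Whenever the original trap process performs step (II), its normalising constant is at least $\mu_{\min}t_*^{3n}$, where $\mu_{\min}=\min_x\mu(x)$. This bound comes from the current state alone. So from every configuration which the original process can reach, the one-step probabilities of the softened process converge uniformly to the original ones. The number of steps is fixed, so coupling the two processes step by step shows that $Q'_B\to Q_B$ uniformly in $Z$.

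Let $L=2+3n-\ln\mu_{\min}$. Fix $\beta$ so large that Lemma~\ref{correctors} applies and
\begin{equation}\label{err2}
\|Q'_B-Q_B\|\leq\varepsilon^3/4\qquad\text{for all }Z\in\mathcal U,\ B\in\mathcal B.
\end{equation}

\medskip\noindent\emph{The extension.}
The function
\[
f(x)=L+\ln\mu(x)-\sum_{\text{traps }i}\ln\bigl(1+e^{b_i-\beta d(x,z_i)}\bigr)
\]
takes values in $[2,L]$ and depends continuously on $Z$. For each $z\in\Omega$ add a binary spin, called a \emph{corrector}, with location $z$ and with $b_z$ given by Lemma~\ref{correctors}. Let $H$ consist of the traps and correctors, and define $\pi_Z$ by (\ref{bipartite}) with $C=V$.

The marginal of $\pi_Z$ on $\Omega$ is proportional to
\[
\prod_{i\in H}\bigl(1+e^{b_i-\beta d(x,z_i)}\bigr)=e^L\mu(x),
\]
so $\pi_Z$ extends $\mu$. Given $x$, the spins in $H$ are independent, and the traps have the laws (\ref{soft}). Hence a heat-bath update at a trap is exactly a refresh in the softened process.

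\medskip\noindent\emph{The schedules.}
A \emph{pass} updates every corrector and then every site of $B$, in a fixed order. The schedule $w_B$ follows the rounds of the trap process, with each step (II) replaced by $r$ passes. It ends by updating all of $H$.

This schedule updates all of $H$ before its first update in $V$, and again after its last. Therefore
\begin{equation}\label{islift}
P^{\pi_Z}_{w_B}=(Q''_B)^{\uparrow\pi_Z}
\end{equation}
for a stochastic matrix $Q''_B$ on $\Omega$, which depends continuously on $Z$. No site of $V\setminus B$ is updated, so $Q''_B$ is block diagonal with respect to the $B$-fibres. Every update preserves $\pi_Z$, so $\mu Q''_B=\mu$. Thus $Q''_B-P^\mu_B\in\mathcal Z_B$.

Fix the values of the traps and a $B$-fibre $F$. A pass begins by redrawing the correctors, so it induces a stochastic matrix on $F$. This matrix is positive and continuous in $Z$, so its entries are bounded away from zero on $\mathcal U$. Its stationary distribution is proportional to $\mu(x)\prod_i\ell'_i(h_i\mid x)$, where the product is over the traps. Hence, as $r\to\infty$, the effect of $r$ passes converges to the softened step (II), uniformly in $Z$. Fix $r$ so large that
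\begin{equation}\label{err3}
\|Q''_B-Q'_B\|\leq\varepsilon^3/4\qquad\text{for all }Z\in\mathcal U,\ B\in\mathcal B.
\end{equation}

\medskip\noindent\emph{Cancelling the error.}
Define the continuous map $\Phi:\mathcal U\to\mathcal Z$ by
\[
\Phi(Z)_B=Z_B-\varepsilon^{-3}\bigl(Q''_B-P^\mu_B\bigr).
\]
By (\ref{err1}), (\ref{err2}) and (\ref{err3}) we have $\|\Phi(Z)\|\leq1$. So $\Phi$ maps the compact convex set $\mathcal U$ into itself, and has a fixed point by Brouwer's theorem. At this point $Q''_B=P^\mu_B$ for all $B\in\mathcal B$, and (\ref{islift}) shows that $w_B$ simulates $P^\mu_B$.

Finally, $|H|=3n+|\Omega|$, which is at most $6|\Omega|^2$ when $\mathcal B=\{V\}$.
\end{proof}

\section{A characterisation of the simulated chains}\label{s:characterisation}

It remains to simulate a positive matrix using block updates. We begin by approximating a deterministic rotation.

Consider a particle on a finite set $\Gamma$. A \emph{mixing step} is specified by two points of $\Gamma$. If the particle is at one of them then it moves to a uniformly chosen one of the two, and otherwise it stays where it is. The next lemma is the counter-current exchange used in~\cite{COK}; see also~\cite{CG,K}.

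\begin{lemma}\label{rotation}
Let $q\geq2$ and $\delta>0$. For some $M$ there is a finite sequence of mixing steps on $\Gamma=\mathbb Z_q\times\{1,\ldots,M\}$ with the following property. If the particle starts at a uniformly random point, then its first coordinate increases by exactly one, modulo $q$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The rotation of $\mathbb Z_q$ is a product of $q-1$ transpositions, and mixing steps preserve the uniform distribution. So it is enough to perform a single transposition $(a\ b)$ with failure probability tending to zero as $M\to\infty$.

Apply the steps $\{(a,i),(b,j)\}$ in lexicographic order of $(i,j)$. A particle which takes part in step $(i,j)$ tosses a fair coin with outcomes $a$ and $b$. On outcome $a$ it next takes part in step $(i,j+1)$, and on outcome $b$ in step $(i+1,j)$. It stops when the relevant index would exceed $M$.

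A particle starting at $(a,i)$ first takes part in step $(i,1)$. It ends with first coordinate $a$ only if it sees $M$ outcomes $a$ before it sees $M-i+1$ outcomes $b$. This requires at least $M$ outcomes $a$ in $2M-i$ tosses, which has probability at most $2M/i^2$ by Chebyshev's inequality. The average of $\min\{1,2M/i^2\}$ over $1\leq i\leq M$ tends to zero. The argument for a particle starting at $(b,j)$ is symmetric, and particles starting elsewhere do not move.
\end{proof}

\begin{lemma}\label{blocks}
Let $\mu$ be a spin system and let $K$ be a positive stochastic matrix with $\mu K=\mu$. There is an extension $\nu$ of $\mu$, and blocks $B_1,\ldots,B_m$ with at least two sites each, such that
\[
P^\nu_{B_1}\cdots P^\nu_{B_m}=K^{\uparrow\nu}.
\]
\end{lemma}

\begin{proof}
A \emph{circulation} is a real matrix on $\Omega$ in which each row sum equals the corresponding column sum. For a directed cycle $c=(c_0,\ldots,c_{k-1})$ of distinct states, with $k=1$ allowed, let $f_c$ be the uniform distribution on the $k$ pairs $(c_a,c_{a+1})$. Indices are taken modulo $k$. Every nonnegative circulation is a nonnegative combination of the $f_c$, as one sees by repeatedly subtracting a cycle from its support.

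The circulation $\sum_cf_c$ is positive. Adding a large multiple of it to an arbitrary circulation shows that the $f_c$ span all circulations. Now let $f(x,x')=\mu(x)K(x,x')$, which is a positive circulation. Subtracting a small multiple of $\sum_cf_c$ shows that $f$ is a combination of all the $f_c$ with positive coefficients.

This representation is stable. If $f'_c$ are circulations sufficiently close to the $f_c$, then
\begin{equation}\label{mixture}
f=\sum_c\rho_cf'_c\qquad\text{with all }\rho_c>0.
\end{equation}
To see this, choose a basis from among the $f_c$ and adjust only the coefficients of its members. If each $f'_c$ has total mass one then $\sum_c\rho_c=1$.

We produce suitable $f'_c$ using one sequence of blocks for all $c$. Apply Lemma~\ref{rotation} with $q=|\Omega|!$, which is divisible by the length of every cycle. Introduce spins $s\in\{0,1\}^\Gamma$, and represent a particle at a point of $\Gamma$ by the corresponding unit vector. For $0<\eta<1$, let $\sigma$ be the mixture of the uniform distribution on unit vectors, with weight $1-\eta$, and the uniform distribution on $\{0,1\}^\Gamma$, with weight $\eta$.

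Put $\varphi_c(s)=c_a$ if $s$ is the unit vector at $(a,i)$, and define $\varphi_c(s)\in\Omega$ arbitrarily for other $s$. Define the spin system
\[
\nu_c(x,s)=\sigma(s)\Bigl((1-\eta)\,\ind\bigl(x=\varphi_c(s)\bigr)+\frac{\eta}{|\Omega|}\Bigr).
\]
Replace each mixing step $\{\gamma,\gamma'\}$ by the heat-bath update of the block $V\cup\{\gamma,\gamma'\}$. Start from $\nu_c$, apply these updates, and let $f'_c$ be the joint law of the initial and final values of $x$. The updates preserve $\nu_c$, so $f'_c$ is a circulation of mass one.

Each update resamples $(s_\gamma,s_{\gamma'})$ from its conditional law under $\sigma$, and then draws $x$ given $s$. As $\eta\to0$, its action on unit vectors tends to the mixing step. Also, with probability tending to one, the initial $s$ is a unit vector and $x=\varphi_c(s)$ throughout. If $a$ is uniform on $\mathbb Z_q$ then $(c_a,c_{a+1})$ has law $f_c$. Hence $f'_c$ is within total variation distance $2\delta$ of $f_c$ for all $c$, once $\eta$ is small. Fix $\delta$ and then $\eta$ so that (\ref{mixture}) holds.

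Now add further binary spins $u$, with a surjection $u\mapsto c(u)$ from their configurations onto the cycles. Choose a positive distribution $\rho$ for $u$ under which $c(u)=c$ has probability $\rho_c$. Put
\[
\nu(x,s,u)=\rho(u)\,\nu_{c(u)}(x,s),
\]
and let $T$ be the product of the same block updates, taken with respect to $\nu$. They do not change $u$. So by (\ref{mixture}), when $T$ is started from $\nu$, the initial and final values of $x$ have joint law exactly $f$.

In particular $\nu$ extends $\mu$, and $RTR^*=K$, where $R$ is as in (\ref{lift}) for the extension $\nu$. The update of the block $U$ of all auxiliary sites is $P^\nu_U=R^*R$. Therefore
\[
P^\nu_U\,T\,P^\nu_U=R^*KR=K^{\uparrow\nu},
\]
and every block used has at least two sites.
\end{proof}

We can now prove the characterisation.

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (iii) implies (ii). Suppose that (ii) holds, and let $x'\in\Omega$. From any initial state, there is a positive probability that every update of a site $v\in V$ gives it the spin $x'_v$. So $K$ is positive. Taking marginals in $\pi P^\pi_w=\pi$ gives $\mu K=\mu$, proving (i).

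Now let $K_1,\ldots,K_k$ satisfy (i). Apply Lemma~\ref{blocks} to each $K_j$, obtaining extensions $\nu_j$ with disjoint sets $U_j$ of auxiliary sites. The system
\[
\nu(x,y_1,\ldots,y_k)=\mu(x)\prod_{j=1}^k\nu_j(y_j\mid x)
\]
extends every $\nu_j$. For $B\subseteq V\cup U_j$, the lift of $P^{\nu_j}_B$ to $\nu$ is the update of the block $B\cup\bigcup_{i\neq j}U_i$. Lifting respects products, so each $K_j^{\uparrow\nu}$ is a product of block updates for $\nu$, where all blocks have at least two sites.

Apply Theorem~\ref{transfer} to $\nu$ and the family of all these blocks, obtaining a bipartite extension $\pi$. Replace each block in the product for $K_j^{\uparrow\nu}$ by its schedule. The resulting schedule $w_j$ satisfies
\[
P^\pi_{w_j}=(K_j^{\uparrow\nu})^{\uparrow\pi}=K_j^{\uparrow\pi}.
\]
This matrix is positive, so $w_j$ includes every site. This proves (iii) and the final assertion.
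\end{proof}

\subsection{Restricted extensions and schedules}\label{ss:limits}

Our construction uses many auxiliary spins, couplings of both signs, and repeated updates. None of these can be avoided in general.

\begin{lemma}\label{limits}
The following statements hold.
\begin{itemize}
\item[\emph{(a)}] For Lebesgue-almost every positive stochastic matrix $K$ on $\{0,1\}^n$, any Ising model in which $K$ is simulated has at least $2^n$ sites.
\item[\emph{(b)}] If $\pi$ is an Ising model whose couplings are nonnegative and not all zero, then $P^\pi_w\neq\one\pi$ for every schedule $w$.
\item[\emph{(c)}] If $K$ is simulated by a schedule which updates each site exactly once, then $\operatorname{tr}K\geq1$. In particular, this is impossible for the matrix \emph{(\ref{two})} with $\lambda<0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $N=2^n$. An Ising model on $m<N$ sites has $m(m+1)/2<N(N-1)$ real parameters. For a fixed schedule, the matrix $RP^\pi_wR^*$ is a smooth function of these parameters. So its image has measure zero in the $N(N-1)$-dimensional set of stochastic matrices. There are only countably many schedules, and a simulated matrix equals $RP^\pi_wR^*$ by (\ref{lift}).

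For (b), run the schedule from the all-plus and all-minus states, using the standard monotone coupling. Call a site \emph{active} if it has a nonzero coupling. Suppose that the two copies disagree at all active sites. At any active site, the conditional probability of a plus spin is then strictly larger in the upper copy. So each update preserves the disagreement at all active sites with positive probability. At the end the copies are ordered, and they differ at a given active site with positive probability. Hence their laws differ.

For (c), such a schedule returns to its initial state $\omega$ only if no update changes a spin. Let $X$ have law $\pi$, write $X_{-v}$ for the spins other than $X_v$, and let $\mathrm H$ denote entropy. By Jensen's inequality,
\[
\operatorname{tr}P^\pi_w=\sum_\omega\pi(\omega)\,\frac{\prod_v\pi(\omega_v\mid\omega_{-v})}{\pi(\omega)}
\geq\exp\Bigl(\mathrm H(X)-\sum_v\mathrm H(X_v\mid X_{-v})\Bigr).
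\]
The exponent is nonnegative by the chain rule, since conditioning cannot increase entropy. Finally $\operatorname{tr}K=\operatorname{tr}P^\pi_w$, by (\ref{lift}).
\end{proof}

Part (a) concerns generic matrices. We do not know whether structured chains admit small simulations. For instance, we do not know whether every rapidly mixing Ising model of bounded degree has an Ising extension of polynomial size which is sampled exactly by a schedule of polynomial length.

\end{document}
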